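\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\syn}{\mathsf{syn}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\bf\Large Replay-Proof Message Authentication over a Wiretap Channel:\\
Security Exponents and One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob share a key, keep no state between messages, and are connected by a discrete memoryless wiretap channel and an insecure noiseless channel. An attacker Oscar can inject any signal into Bob's receiver. He wins if Bob accepts it, even as a replay. Chen, Jiang and Qin showed that his success probability can be made negligible if $I(X;Y)>I(X;Z)$. We study the best exponent of this probability in the number $n$ of channel uses per message, when one key of polynomial length must serve for any polynomial number of messages. If Oscar is computationally unbounded and Bob's channel is less noisy than his, the exponent is $\max_P\min\{I(X;Y)-I(X;Z),\Delta(P)\}$, where $\Delta(P)$ is the Kullback--Leibler deficiency between the two channels under input distribution $P$. For a general channel we obtain a multi-letter formula. On every channel, the optimum is approached by polynomial-time schemes with $O(n)$ key bits. Schemes that decode a tag without using the key can be worse by an arbitrarily large factor. Against a polynomial-size Oscar the exponent is $\max_P\Delta(P)$ on every channel, assuming subexponentially secure pseudorandom functions. Finally, channels with rational entries fall into three classes. With positive secrecy capacity, security is unconditional. If Bob's channel is a degraded version of Oscar's, security is impossible. In all remaining cases, an efficient and computationally secure scheme exists if and only if one-way functions exist.
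\end{abstract}

\section{Introduction}

A message authentication code (MAC) lets Bob check that a message was produced by Alice, with whom he shares a key. Over a noiseless channel it cannot certify that the signal in his receiver came from her, because a copy of a valid codeword is valid. A counter can reject a second delivery. It does not help when an attacker Oscar picks up the signal of a distant Alice and relays it to Bob, who has not heard it before. Noise changes the situation. Oscar now holds an imperfect copy of what Alice sent, and he may be unable to produce what Bob would have received.

The model of Chen, Jiang and Qin \cite{CJQ} asks for this stronger guarantee. Alice reaches Bob through a discrete memoryless channel (DMC) $W_1$, and Oscar listens through a DMC $W_2$. There is also a free noiseless channel, which Oscar controls. Oscar can feed Bob any sequence without noise, and \emph{every} accepted injection counts as a success, whether or not the message is new. The key is reused and Bob keeps no state. It is proved in \cite{CJQ} that the success probability can be made negligible if $I(X;Y)>I(X;Z)$ for some input. The scheme there has an unusual feature: Bob verifies a tag that he could not decode.

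Three questions remain. Which channels allow such a MAC? How many bits of security does one channel use buy? Can this be done in polynomial time? The existence of a polynomial-time scheme is the open problem of \cite{CJQ}. This paper addresses all three questions.

\subsection{Related works}

Simmons \cite{Sim} and Maurer \cite{Mau} bounded the forgery probability over a noiseless channel. Lai, El Gamal and Poor \cite{LEP} showed that a key can be reused if the secrecy capacity $C_s$ is positive. Chen et al.\ \cite{CZ} showed that any strongly secure wiretap code gives negligible success probability against injections, and they implemented this with polar codes for binary symmetric channels. So the sufficiency of $C_s>0$ is known. Exponents were studied by Gungor and Koksal \cite{GK} and by Perazzone, Graves, Yu and Blum \cite{PG1,PG2}. In \cite{PG1,PG2} Oscar must change the message. For his actual success probability, \cite{PG1} gives an inner bound. The exact region of \cite{PG2} is for a weaker criterion, which discards unlikely observations of Oscar. We discard nothing, and unlikely observations affect our answer. Tu and Lai \cite{TL} studied exponents in a keyless model, where Oscar's channel to Bob is noisy.

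Maurer and Wolf \cite{MW} identified non-simulatability as the condition for detecting an active attacker in a source model. Jain and Baras \cite{JB} used physical-layer tags against relays. Ferrante et al.\ \cite{FL} and Crosara et al.\ \cite{CA} obtained outer bounds in Gaussian models by minimizing a divergence over spoofing strategies. In \cite{CA}, Bob is given the transmitted word over a separate authenticated channel. Ishai et al.\ \cite{IKLS,IJLSZ} used obfuscation to achieve \emph{secrecy} on non-degraded channels with $C_s=0$. Our classification has the same boundaries as theirs.

The deficiency of one channel with respect to another is due to Le Cam \cite{LC}. Its Kullback--Leibler form appears in Raginsky \cite{Rag} and Banerjee et al.\ \cite{BOJR}. The test that we derive from it is an instance of the reverse information projection used in \cite{GHK}. Our resampling attack follows the ideas of \cite{Sim,Mau,IL,NR}.

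\subsection{Contribution}

For an input distribution $P$, let
\begin{equation}\label{eq:Delta}
\Delta(P)=\min_R\sum_xP(x)\,D\big(W_1(\cdot|x)\,\|\,W_2R(\cdot|x)\big),\qquad \Delta=\max_P\Delta(P),
\end{equation}
where $W_2R$ is $W_2$ followed by a channel $R:\mathcal Z\to\mathcal Y$. This measures how badly Oscar imitates Bob's channel. Let $E_u$ be the supremum of the $E$ for which a stateless MAC with a key of polynomial length holds an unbounded Oscar, making polynomially many queries, to success probability $2^{-nE}$. We prove the following.

\begin{itemize}
\item[1.] If $W_1$ is less noisy than $W_2$, then
\[
E_u=\max_P\min\{I(X;Y)-I(X;Z),\ \Delta(P)\}.
\]
If $W_2$ is a degraded version of $W_1$, this is $\Delta$. For a general channel $E_u$ is given by a multi-letter version of the formula, which we do not reduce to a single letter (Theorem \ref{th:main}).

\item[2.] On every channel, every exponent below $E_u$ is achieved by a polynomial-time MAC. It uses $O(n+\log\ell)$ key bits for $\ell$-bit messages and withstands exponentially many queries (Theorems \ref{th:auth} and \ref{th:main}). This solves the open problem of \cite{CJQ} with no loss in the exponent.

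\item[3.] Against a polynomial-size Oscar, no exponent above $\Delta$ is possible. Every exponent below $\Delta$ is achievable if subexponentially secure pseudorandom functions exist. If $W_1$ is less noisy than $W_2$ and their entries are rational, any efficient MAC that beats $E_u$ yields a one-way function (Theorem \ref{th:comp}).

\item[4.] Suppose that the entries are rational, $C_s=0$, and $W_1$ is not a degraded version of $W_2$. Then an efficient MAC secure against a polynomial-size Oscar exists if and only if one-way functions exist (Corollary \ref{co:tri}).

\item[5.] There are channels on which $E_u\ge0.4\theta$, while every scheme that decodes a tag without the key has exponent at most $4\theta^2$. Here $\theta>0$ is arbitrarily small (Theorem \ref{th:sep}).
\end{itemize}

These results explain what the idea of \cite{CJQ} can do. A tag rate above $C_s$ never gives a security exponent above $C_s$. On the other hand, verification without decoding is necessary in general for reaching $E_u$.

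The main difficulty lies in the construction. To reach $\Delta(P)$, Bob compares his observation with Alice's entire random input. So he needs a syndrome of that input, and the syndrome must be hidden from Oscar without wearing out the key. Moreover, the probability that a transmission leaks key material can be far larger than the target $2^{-nE}$. We therefore build a code that stays sound when leakage occurs, and we show that all but a constant number of transmissions can be removed from the analysis.

Section II collects the tools and Section III gives the model. Section IV describes the scheme. Section V proves its security and presents attacks on arbitrary schemes. Section VI derives the optimal exponents. Section VII concludes, and the Appendix proves the coding theorem.

\section{Preliminaries}

We adopt the following conventions.
\begin{itemize}
\item All alphabets are finite, logarithms are to base $2$, and $[q]=\{1,\dots,q\}$.
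\item $D(P\|Q)$ is relative entropy and $\TV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. The binary entropy and binary divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$.
\item $\mathrm{BSC}(p)$ and $\mathrm{BEC}(\epsilon)$ are the binary symmetric and binary erasure channels.
\item Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the channel and the target exponent.
\end{itemize}

The first lemma turns a divergence bound into an attack. The distribution $\tilde Q$ allows for an attack that is only carried out approximately.

\begin{lemma}\label{le:change}
For $n$ in an infinite set, let $P_n,Q_n,\tilde Q_n$ be distributions on a common finite set, and let $\mathcal A_n$ be an event. Assume $P_n(\mathcal A_n)\to1$ and $P_n[\tilde Q_n<Q_n/2]\to0$. If $D(P_n\|Q_n)\le nE_0+1$ and $E>E_0\ge0$, then $\tilde Q_n(\mathcal A_n)>2^{-nE}$ for large $n$. If $E_0=0$, then moreover $\tilde Q_n(\mathcal A_n)\ge1/100$ for large $n$.
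\end{lemma}
\begin{IEEEproof}
Let $\iota=\log(P_n/Q_n)$. Since $x\log(1/x)\le1$ on $[0,1]$, the negative part of $\iota$ has mean at most $1$ under $P_n$. Markov's inequality gives $P_n[\iota>a]\le(nE_0+2)/a$. Wherever $\iota\le a$ and $\tilde Q_n\ge Q_n/2$, we have $\tilde Q_n\ge2^{-a-1}P_n$. Hence
\[
\tilde Q_n(\mathcal A_n)\ge2^{-a-1}\Big(1-\frac{nE_0+2}{a}-o(1)\Big).
\]
Take $a=n(E_0+E)/2$ for the first claim and $a=4$ for the second.
\end{IEEEproof}

\subsection{Wiretap channels}

A wiretap channel is a DMC $X\to(Y,Z)$ with marginals $W_1:\mathcal X\to\mathcal Y$ and $W_2:\mathcal X\to\mathcal Z$. Channel $W_1$ is \emph{less noisy} than $W_2$ if $I(U;Y)\ge I(U;Z)$ for every Markov chain $U\to X\to(Y,Z)$. It is a \emph{degraded version} of $W_2$ if $W_1=W_2R$ for some $R$. Define
\[
C_s(P)=\sup\big\{I(U;Y|V)-I(U;Z|V):\ (U,V)\to X\to(Y,Z),\ P_X=P\big\}.
\]
The secrecy capacity is $C_s=\sup_PC_s(P)$. It is zero exactly when $W_2$ is less noisy than $W_1$ \cite{CK}.

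\begin{lemma}[\cite{CK}]\label{le:CK}
Let $(U,V)\to X^n\to(Y^n,Z^n)$, and put $V_i=(V,Y^{i-1},Z_{i+1}^n)$ and $\bar P=\frac1n\sum_iP_{X_i}$. Then
\[
I(U;Y^n|V)-I(U;Z^n|V)=\sum_{i=1}^n\big[I(U;Y_i|V_i)-I(U;Z_i|V_i)\big]\le nC_s(\bar P).
\]
The equality also holds when the $n$ channels differ. In particular, the less noisy order is preserved by products.
\end{lemma}

\subsection{Deficiency}

For a triple $(U,Y,Z)$ define
\[
\varphi(U;Y,Z)=I(U;Y)-I(U;Z),\qquad
\delta(U;Y,Z)=\min_RD(P_{UY}\|Q_R),
\]
where $Q_R(u,y)=\sum_zP_{UZ}(u,z)R(y|z)$. Thus $\Delta(P)=\delta(X;Y,Z)$ for $X\sim P$. Similarly we write $\varphi(P)=\varphi(X;Y,Z)$. A \emph{score} is a function $s:\mathcal U\times\mathcal Y\to(0,\infty)$. The best expected score obtainable from $Z$ is
\[
\Lambda(s)=\max_R\Ex_{Q_R}s=\sum_z\max_y\sum_uP_{UZ}(u,z)s(u,y).
\]

\begin{lemma}\label{le:def}
\begin{itemize}
\item[1.] $\delta(U;Y,Z)=\sup_s\{\Ex\log s(U,Y)-\log\Lambda(s)\}$.
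\item[2.] $\delta$ is additive over independent triples.
\item[3.] Let $(U_i,Z_i)$ be i.i.d.\ and $\Lambda(s)\le1$. If $\hat Y^n$ is computed from $Z^n$ and independent randomness, then $\Pr[\prod_is(U_i,\hat Y_i)\ge2^e]\le2^{-e}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Jensen's inequality gives $\Ex\log s-D(P_{UY}\|Q_R)\le\log\Ex_{Q_R}s\le\log\Lambda(s)$. So $\delta$ is at least the supremum. Conversely, let $Q^*$ attain the minimum, which is at most $I(U;Y)<\infty$. Put $s^*=P_{UY}/Q^*$ on the support of $P_{UY}$, and $s^*=0$ elsewhere. The distributions $Q_R$ form a convex set. Hence $D(P_{UY}\|(1-\lambda)Q^*+\lambda Q_R)$ has a nonnegative derivative at $\lambda=0$, which says $\Ex_{Q_R}s^*\le1$. The score $s=s^*+\epsilon$ then has $\Ex\log s\ge\delta$ and $\Lambda(s)\le1+\epsilon$. This proves item 1.

For independent triples and a product score, the maximum over $y^n$ in $\Lambda$ can be taken letter by letter. So $\Lambda(\prod_is_i)=\prod_i\Lambda(s_i)$. With item 1 this shows that $\delta$ is superadditive, and product channels $R$ show that it is subadditive. Item 3 follows from the same product formula and Markov's inequality.
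\end{IEEEproof}

Restricting $R$ to have positive entries does not change the infimum in (\ref{eq:Delta}). So $\Delta(P)$ is an infimum of linear functions and, by item 1, a supremum of continuous ones. It is therefore concave and continuous. The minimax theorem gives
\begin{equation}\label{eq:minimax}
\Delta=\min_R\max_xD\big(W_1(\cdot|x)\,\|\,W_2R(\cdot|x)\big).
\end{equation}
In particular, $\Delta=0$ if and only if $W_1$ is a degraded version of $W_2$.

\subsection{Hash functions and one-way functions}

A random binary Toeplitz matrix $A$ of size $a\times b$ is described by $a+b-1$ bits, and $Au$ is uniform for each $u\neq0$. We also need the following standard construction, in the style of Wegman and Carter \cite{WC}.

\begin{lemma}\label{le:hash}
There is a polynomial-time function $H_K:\{0,1\}^{\ell+m}\to\{0,1\}^m$ with a key of $(w+1)m$ bits such that any algorithm making $w$ adaptive queries distinguishes it from a random function with advantage at most $w^2\ell2^{-m}$.
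\end{lemma}
\begin{IEEEproof}
The key is a point $\xi\in GF(2^m)$ and a polynomial $\pi$ of degree less than $w$ over this field. Read the input as a polynomial of degree at most $\lceil\ell/m\rceil$, evaluate it at $\xi$, and apply $\pi$. On $w$ queries, $\pi$ behaves exactly as a random function. So the two oracles behave alike until two distinct inputs collide at $\xi$. With a random oracle the inputs are independent of $\xi$, and each pair collides with probability at most $\ell2^{-m}$.
\end{IEEEproof}

One-way functions and pseudorandom functions (PRFs) are always meant to be secure against polynomial-size circuits. One-way functions imply PRFs \cite{HILL,GGM}. A PRF with key, input and output length $\lambda$ is \emph{subexponentially secure} if, for some $c>0$ and all large $\lambda$, circuits of size $2^{\lambda^c}$ have advantage at most $2^{-\lambda^c}$.

\begin{lemma}[Impagliazzo and Luby \cite{IL}]\label{le:IL}
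Assume that one-way functions do not exist. Let $(A_n,B_n)$ be samplable in time polynomial in $n$, and let $p$ be a polynomial. Then there are polynomial-size randomized circuits $\mathsf{Inv}_n$ such that, for infinitely many $n$, the laws of $(A_n,B_n)$ and $(\mathsf{Inv}_n(B_n),B_n)$ are within total variation distance $1/p(n)$.
\end{lemma}

\section{Replay-proof MAC: the model}

\noindent{\bf Syntax.}\quad The key $K$ is uniform on $\{0,1\}^{k}$ and messages have $\ell\ge1$ bits. Unless stated otherwise, $k=k(n)$ and $\ell=\ell(n)$ are polynomially bounded. To send $M$, Alice computes $(S,X^n)=F(K,M)$ with fresh private coins. She sends $S$ over the noiseless channel and $X^n$ over the wiretap channel. On input $(S',y^n)$, Bob outputs $G(K,S',y^n)$, which is a message or the rejection symbol $\bot$. Neither party keeps state. The MAC is \emph{efficient} if $k$, $\ell$, $F$ and $G$ are computable in time polynomial in $n$.

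\vspace{0.05in}\noindent{\bf Adversary.}\quad Oscar makes queries of three kinds, adaptively and in any order.
\begin{itemize}
\item \emph{Request.} He chooses $M$, and Alice transmits it. He learns $S$, $Z^n$, and the bit $b$ that says whether Bob accepts the unmodified pair $(S,Y^n)$.
\item \emph{Type I attack.} He names an earlier request and chooses $S'\ne S$. He succeeds if Bob accepts $S'$ together with the $Y^n$ of that request.
\item \emph{Type II attack.} He chooses any pair $(S',y^n)$. He succeeds if Bob accepts it.
\end{itemize}
He learns the outcome of each attack. Let \emph{succ} be the event that some attack succeeds. An \emph{unbounded} Oscar has unlimited computing power and makes polynomially many queries. The polynomial is chosen after the MAC. A \emph{bounded} Oscar is a family of polynomial-size randomized circuits.

\emph{Remark.} This is the model of \cite{CJQ} with a somewhat stronger Oscar, who chooses the messages and sees $Z^n$ before a Type I attack. Our upper bounds use only transmissions of one fixed message and a single Type II attack.

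\vspace{0.05in}\noindent{\bf Security.}
\begin{definition}
A MAC is \emph{complete} if $\max_M\Pr[G(K,S,Y^n)\ne M]=2^{-\Omega(n)}$. A complete MAC is \emph{secure} against a class of attackers if $\Pr(succ)$ is negligible for each of them. It \emph{achieves exponent} $E$ if, for each of them, $\Pr(succ)\le2^{-nE}$ for all large $n$.
\end{definition}

\noindent{\bf Efficiency.}\quad Let $E_u$ be the supremum of the exponents achieved against an unbounded Oscar, by MACs that need not be efficient. Let $E_c$ be the supremum for efficient MACs against a bounded Oscar. The measure used in \cite{CJQ} is the rate $\rho_{auth}=\ell/n$. Theorem \ref{th:auth} will show that this rate can be made exponentially large with $O(n)$ key bits at no cost in the exponent.

\section{Our Scheme}

\subsection{Coding theorem}

A \emph{one-time code} has a uniform key $\kappa$, a randomized encoder $(C,X^n)=f(\kappa)$ and a verifier $g(\kappa,C,y^n)\in\{0,1\}$. It carries no message. The string $C$ is sent over the noiseless channel. Oscar's \emph{view} is $\mathsf V=(C,Z^n,b)$, where $b=g(\kappa,C,Y^n)$.

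\begin{definition}\label{de:code}
The code is \emph{$\alpha$-sound} if, for every pair $(C',\hat Y^n)$ computed from $(C,Z^n)$ and independent randomness,
\begin{itemize}
\item[(a)] $\Pr[g(\kappa,C',\hat Y^n)=1]\le\alpha$;
\item[(b)] $\Pr[C'\ne C\text{ and }g(\kappa,C',Y^n)=1]\le\alpha$.
\end{itemize}
It is \emph{$\eta$-hiding} if $\Ex_\kappa\TV(P_{\mathsf V|\kappa},Q)\le\eta$ for some distribution $Q$ on views with $b=1$.
\end{definition}

An $\eta$-hiding code has $\Pr[b=0]\le\eta$. In the next theorem $\beta$ may be much smaller than $E$.

\begin{theorem}\label{th:code}
Let $U\to X\to(Y,Z)$ and $0<E<\min\{\varphi(U;Y,Z),\delta(U;Y,Z)\}$. There are $\beta>0$ and a polynomial-time one-time code with $O(n)$ key bits that is $2^{-nE}$-sound and $2^{-\beta n}$-hiding for all large $n$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Construction}

Let $(f,g)$ be a one-time code. Let $H_K$ be a keyed function on $\{0,1\}^{\ell+m}$, with its output truncated to the length of $\kappa$.
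\begin{itemize}
\item[1.] \emph{Encode.} Alice draws a nonce $N\in\{0,1\}^m$ and computes $(C,X^n)=f(H_K(M,N))$. She sends $S=(M,N,C)$ and $X^n$.
\item[2.] \emph{Decode.} Given $(M',N',C')$ and $y^n$, Bob outputs $M'$ if $g(H_K(M',N'),C',y^n)=1$. Otherwise he rejects.
\end{itemize}
We call $(M,N)$ the \emph{label} of $S$.

\section{Security Analysis}

We first simplify the game for an Oscar with $q$ queries. In game $\Gamma$, nonces are drawn without replacement and every attack is answered by a rejection. An attack is a \emph{hit} if Bob would have accepted it. Apart from nonce collisions, $\Gamma$ agrees with the real game up to the first hit. Hence
\begin{equation}\label{eq:gamma}
\Pr(succ)\le q^22^{-m}+\Pr\nolimits_\Gamma[\text{some attack is a hit}].
\end{equation}
Number the queries $1,\dots,q$. The \emph{source} of a Type I attack is the request whose $Y^n$ it uses. A Type II attack has source $0$. The \emph{target} of an attack is the earlier request with the same label, or $0$ if there is none. Let $\Hit(a,j,j')$ be the event that query $a$ is a hit with source $j$ and target $j'$.

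The next lemma treats a truly random $H$. Its point is that everything outside the target is then independent randomness.

\begin{lemma}\label{le:ideal}
If the code is $\alpha$-sound and $H$ is a random function, then $\Pr_\Gamma[\Hit(a,j,j')]\le2\alpha$. This remains true if, at a fixed set of positions not containing $j$ or $j'$, the views are replaced by independent samples from a fixed distribution.
\end{lemma}
\begin{IEEEproof}
Stop the game at query $a$. Requests have distinct labels, so their one-time keys are independent. If $j'=0$, the attack is verified with a fresh key, and Definition \ref{de:code}(a) gives the bound $\alpha$.

Let $j'\ne0$. Given the view $(C,Z^n,b)$ of request $j'$, all other requests can be simulated with independent randomness. This includes their outputs at Bob. If $j\ne j'$, the attack is thus a strategy as in Definition \ref{de:code}(a), with the extra input $b$. If $j=j'$, the label is unchanged, so $C'\ne C$ and the attack is a strategy as in (b), again with the extra input $b$. Summing over the two fixed values of $b$ gives $2\alpha$.
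\end{IEEEproof}

\subsection{Authentication Theorem}

A short key cannot describe a random function. The usual remedy is to replace each view by a sample from $Q$, at a total cost $q\eta$. That cost is too large here, since $\eta$ may exceed $2^{-nE}$. Instead we mark each request as good or bad, so that the law of a good view is \emph{dominated} by $Q$. Good requests can then be replaced at no cost. Except with very small probability there are fewer than $t$ bad requests, for a constant $t$. So $H$ needs to look random only on a constant number of inputs.

\begin{theorem}\label{th:auth}
Let $d\ge1$, $U\to X^d\to(Y^d,Z^d)$ and
\[
0<E<\frac1d\min\{\varphi(U;Y^d,Z^d),\ \delta(U;Y^d,Z^d)\}.
\]
There are $\gamma>0$ and, for every message length $\ell$, a complete MAC with $O(n+\log\ell)$ key bits and running time polynomial in $n$ and $\ell$, such that for large $n$ every Oscar with at most $2^{\gamma n}$ queries has $\Pr(succ)\le2^{-nE}$.
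\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{th:code} to $\lfloor n/d\rfloor$ uses of the $d$-fold channel. This gives a code that is $\alpha$-sound and $\eta$-hiding, where $\alpha=2^{-nE'}$ for some $E'>E$, and $\eta=2^{-\Omega(n)}$. Fix a constant $t\ge1$ with $\eta^t\le\alpha$. Take $H_K$ from Lemma \ref{le:hash} with $w=t+2$. Choose $m=O(n+\log\ell)$, at least the length of $\kappa$, such that $w^2\ell2^{-m}\le\alpha$. For each label, $H_K(M,N)$ is uniform. So the completeness error is at most $\eta$.

In $\Gamma$, after a request with one-time key $\kappa$ produces view $v$, mark it \emph{good} with probability $\min\{1,Q(v)/P_{\mathsf V|\kappa}(v)\}$, and \emph{bad} otherwise. Oscar does not see the marks. Given $K$, the label and the past,
\begin{equation}\label{eq:dom}
\Pr[\mathsf V=v,\ \text{good}]\le Q(v),\qquad \Pr[\text{bad}]=\TV(P_{\mathsf V|\kappa},Q).
\end{equation}

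\noindent\underline{\em Removing the good requests.}\quad
For $\mathcal B\subseteq[q]$, let $\Gamma_{\mathcal B}$ be the game in which each request outside $\mathcal B$ gets an independent view from $Q$. Stop both games after a fixed query. Let $\mathcal E$ be an event determined by $K$, the nonces, Oscar's coins, all views, and the marks and outputs $Y^n$ of the requests in $\mathcal B$. Then
\begin{equation}\label{eq:hybrid}
\Pr\nolimits_\Gamma[\mathcal E,\ \text{all requests outside $\mathcal B$ are good}]\le\Pr\nolimits_{\Gamma_{\mathcal B}}[\mathcal E].
\end{equation}
To see this, fix $K$, the nonces and Oscar's coins. The probability of a sequence of outcomes is a product with one factor per request. The factors for $\mathcal B$ are the same in both games. Each other factor on the left is at most the corresponding factor on the right, by (\ref{eq:dom}). Summing over $\mathcal E$ proves (\ref{eq:hybrid}).

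\vspace{0.05in}\noindent\underline{\em At least $t$ bad requests.}\quad
Fix a candidate set $\mathcal B$ for the first $t$ bad requests, and stop after its last element. Game $\Gamma_{\mathcal B}$ evaluates $H$ at most $t$ times. If $H$ is random, each request in $\mathcal B$ has a fresh key and is bad with probability at most $\eta$, given the past. By (\ref{eq:hybrid}) and Lemma \ref{le:hash}, the first $t$ bad requests in $\Gamma$ are those of $\mathcal B$ with probability at most $\eta^t+\alpha\le2\alpha$. There are at most $q^t$ such sets.

\vspace{0.05in}\noindent\underline{\em Fewer than $t$ bad requests.}\quad
Fix $(a,j,j')$ and the set $\mathcal B_0$ of bad requests before query $a$, with $|\mathcal B_0|<t$. There are at most $(q+1)^{t+2}$ choices. Apply (\ref{eq:hybrid}) to $\mathcal E=\Hit(a,j,j')$ and $\mathcal B=(\mathcal B_0\cup\{j,j'\})\setminus\{0\}$, stopping at query $a$. Running $\Gamma_{\mathcal B}$ and verifying query $a$ takes at most $t+2$ evaluations of $H$. By Lemmas \ref{le:hash} and \ref{le:ideal}, each choice contributes at most $3\alpha$.

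\vspace{0.05in}
Together with (\ref{eq:gamma}), this gives $\Pr(succ)\le6(q+1)^{t+2}2^{-nE'}$. The theorem follows with $\gamma=(E'-E)/(t+3)$.
\end{IEEEproof}

\subsection{Attacks on an arbitrary MAC}

Now let $(F,G)$ be any complete MAC with $k\ge1$ key bits. Oscar requests the all-zero message repeatedly. He can learn at most $k$ bits about the key, so at some point one more transmission teaches him little. He attacks at that point.

Let $O_i$ be the list of pairs $(S,Z^n)$ from the first $i-1$ transmissions. By the chain rule, some $i\in[k]$ satisfies $I(K;O_{i+1}|O_i)\le1$. Fix this $i$ and write $O=O_i$. Let $(S,X^n,Y^n,Z^n)$ be the $i$th transmission, put $V=(O,S)$, and let $\bar P$ be the average of the laws of the letters of $X^n$. Thus
\begin{equation}\label{eq:plateau}
I(K;SZ^n|O)\le1,\qquad (K,V)\to X^n\to(Y^n,Z^n).
\end{equation}
We describe three Type II attacks. For each we compute the divergence $D(P_n\|Q_n)$ between the honest law $P_n$ and the attacked law $Q_n$ of a tuple that contains $K$ and Bob's input. Lemma \ref{le:change} then applies, with $\mathcal A_n$ the event that Bob accepts.

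\begin{itemize}
\item[A.] \emph{Resampling.} Oscar injects a pair drawn from $P_{SY^n|O}$. For the tuple $(K,O,S,Y^n)$, (\ref{eq:plateau}) and Lemma \ref{le:CK} give
\begin{equation}\label{eq:DA}
D_A=I(K;SY^n|O)\le1+I(K;Y^n|V)-I(K;Z^n|V)\le1+nC_s(\bar P).
\end{equation}

\item[B.] \emph{Optimal relay.} Let $\delta_v$ be $\delta(K;Y^n,Z^n)$ computed given $V=v$. Oscar knows $V$. He applies the minimizing channel to $Z^n$ and injects the result with $S$. For the tuple $(K,V,Y^n)$,
\begin{equation}\label{eq:DB}
D_B=\sum_vP_V(v)\delta_v.
\end{equation}

\item[C.] \emph{Letterwise relay.} Let $R$ attain $\Delta(\bar P)$. Oscar applies $R$ to each letter of $Z^n$ and injects the result with $S$. For the tuple $(K,S,X^n,Y^n)$,
\begin{equation}\label{eq:DC}
D_C=n\Delta(\bar P).
\end{equation}
\end{itemize}

Attack C needs only one request, because all transmissions have the same law. So it works for any key length. It is also available to a bounded Oscar. Indeed, there is a channel $\tilde R\ge(1-1/n)R$ whose entries are binary fractions of $O(\log n)$ bits: round the entries of $(1-1/n)R$ up and distribute the remaining mass. Using $\tilde R$ multiplies the success probability by at least $(1-1/n)^n\ge1/4$.

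\emph{Remark.} With the channel $R$ of (\ref{eq:minimax}), a letterwise relay has divergence at most $n\Delta$ by the chain rule, even if Alice chooses her inputs adaptively. So state or interaction cannot push the exponent for detecting a relay above $\Delta$.

\section{Efficiency}

We now compare the scheme with the attacks. Define
\[
E^+=\sup_P\min\{C_s(P),\Delta(P)\}\le\min\{C_s,\Delta\}.
\]

\begin{theorem}\label{th:main}
For every wiretap channel,
\begin{equation}\label{eq:multi}
E_u=\sup_{d\ge1}\ \sup_{U\to X^d\to(Y^d,Z^d)}\ \frac1d\min\{\varphi(U;Y^d,Z^d),\ \delta(U;Y^d,Z^d)\},
\end{equation}
and every exponent in $(0,E_u)$ is achieved by the MAC of Theorem \ref{th:auth}. Moreover:
\begin{itemize}
\item[1.] $E_u\le E^+$, and $E_u>0$ if and only if $C_s>0$.
\item[2.] If $W_1$ is less noisy than $W_2$, then $E_u=E^+=\max_P\min\{\varphi(P),\Delta(P)\}$.
\item[3.] If $W_2$ is a degraded version of $W_1$, then $E_u=\Delta$.
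\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $E^*\ge0$ be the right side of (\ref{eq:multi}). Theorem \ref{th:auth} gives $E_u\ge E^*$.

For the converse, take any complete MAC and use the notation of Section V-B. Let $\varphi_v$ be $\varphi(K;Y^n,Z^n)$ computed given $V=v$. For integers $n_v\ge0$ with sum $L>0$, take $n_v$ independent copies of $P_{KX^n|V=v}$ for each $v$. This is an admissible choice in (\ref{eq:multi}) with $d=Ln$. Since $\varphi$ and $\delta$ are additive, $\min\{\sum_vn_v\varphi_v,\sum_vn_v\delta_v\}\le LnE^*$. Letting $n_v/L\to P_V(v)$ and using (\ref{eq:DA}) and (\ref{eq:DB}), we get
\[
\min\{D_A,D_B\}\le nE^*+1.
\]
For each $n$, Oscar runs the attack with the smaller divergence. He needs at most $k+1$ queries. By Lemma \ref{le:change}, no exponent above $E^*$ is achieved. This proves (\ref{eq:multi}).

\emph{Item 1.} By (\ref{eq:DA}) and (\ref{eq:DC}),
\begin{equation}\label{eq:AC}
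\min\{D_A,D_C\}\le nE^++1,
\end{equation}
so $E_u\le E^+\le C_s$. If $C_s>0$, some $U$ has $\varphi(U;Y,Z)>0$. Then $\delta(U;Y,Z)>0$ as well, since $\delta=0$ would give $I(U;Y)\le I(U;Z)$ by data processing. Hence $E_u>0$.

\emph{Item 2.} If $(U,V)\to X\to(Y,Z)$ and $X\sim P$, then
\[
I(U;Y|V)-I(U;Z|V)=\varphi(P)-[I(V;Y)-I(V;Z)]-[I(X;Y|UV)-I(X;Z|UV)].
\]
Both brackets are nonnegative, so $C_s(P)=\varphi(P)$. The choice $d=1$, $U=X$ in (\ref{eq:multi}) then attains $E^+$.

\emph{Item 3.} Item 2 applies. The quantities $\varphi(P)$ and $\Delta(P)$ depend only on $W_1$ and $W_2$, so we may compute them with $X\to Y\to Z$. Taking $R=P_{Y|Z}$ gives
\[
\Delta(P)\le D(P_{XYZ}\|P_{XZ}P_{Y|Z})=I(X;Y|Z)=\varphi(P).
\]
So the minimum in item 2 is always $\Delta(P)$.
\end{IEEEproof}

\subsection{A computationally bounded attacker}

The term $\varphi$ comes from Attack A, in which Oscar samples from a posterior distribution. A PRF makes this infeasible, and only the relay remains. Conversely, without one-way functions Oscar can sample approximately. His sampling error is far larger than the success probability that we want to prove, but Lemma \ref{le:change} tolerates it.

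\begin{theorem}\label{th:comp}
For every wiretap channel the following hold.
\begin{itemize}
\item[1.] $E_c\le\Delta$.
\item[2.] Let $0<E<\Delta$. If one-way functions exist, there is a complete efficient MAC against which every bounded Oscar has $\Pr(succ)\le2^{-nE}+\nu(n)$ for a negligible $\nu$. If subexponentially secure PRFs exist, then $E_c=\Delta$.
\item[3.] Let $W_1,W_2$ have rational entries, and assume that one-way functions do not exist. Then $E_c\le E^+$. If also $C_s=0$, then no efficient MAC is secure against a bounded Oscar.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
\emph{Item 1.} Apply Lemma \ref{le:change} to Attack C.

\emph{Item 2.} By Lemma \ref{le:def}(1) and continuity, there are a dyadic distribution $P$, a rational score $s$ and a rational $E'$ such that $\Lambda(s)\le1$ and $E<E'<\Ex\log s(X,Y)$. Use the following one-time code. The key $\kappa$ is a string of $O(n)$ coins from which $X^n\sim P^n$ is computed. The string $C$ is empty. The verifier accepts $y^n$ if $\prod_is(X_i,y_i)\ge2^{\lceil nE'\rceil}$. By Lemma \ref{le:def}(3) the code is $2^{-nE'}$-sound. By Hoeffding's inequality an honest output is rejected with probability $2^{-\Omega(n)}$.

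In the construction of Section IV-B, take $m=\lceil nE'\rceil$ and $H_K(M,N)=\mathrm{PRF}_{K_1}(M,N)\oplus K_2$. The mask $K_2$ makes each one-time key exactly uniform, so the MAC is complete. Given oracle access to the PRF, a polynomial-size circuit simulates the whole game up to distance $2^{-n^2}$. Replace the PRF by a random function. Then (\ref{eq:gamma}) and Lemma \ref{le:ideal} give
\[
\Pr(succ)\le3(q+1)^32^{-nE'}+2^{1-n^2}+\mathrm{Adv},
\]
where $\mathrm{Adv}$ is the advantage of that circuit. This proves the first claim. For a subexponentially secure PRF, take $\lambda$ to be a polynomial in $n$ with $\lambda^c\ge nE'$. Then $\mathrm{Adv}\le2^{-nE'}$ for large $n$, and exponent $E$ is achieved.

\emph{Item 3.} Let $(F,G)$ be complete and efficient. For a uniform $I\in[k]$, the pair $(K,(I,O_I))$ can be sampled in polynomial time up to distance $2^{-n}$. Apply Lemma \ref{le:IL} with $p(n)\ge nk(n)$, and condition on $I$ being the index $i$ of Section V-B. For infinitely many $n$, we obtain a circuit that maps $O$ to a key $K'$ with
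\[
\TV(P_{KO},P_{K'O})\le1/n+k2^{1-n}=o(1).
\]
Oscar runs $F$ with key $K'$, simulates $W_1$, and injects the result. Let $\tilde q(s,y^n|o)$ be the law of his output. Given $K$, the pair $(S,Y^n)$ is independent of $O$. Hence $P_O\tilde q$ is within distance $o(1)$ of $P_{OSY^n}$, and
\[
\Pr\Big[\tilde q(S,Y^n|O)<\tfrac12P_{SY^n|O}(S,Y^n|O)\Big]\le2\,\TV(P_{OSY^n},P_O\tilde q)=o(1).
\]
This is the hypothesis of Lemma \ref{le:change} for $P_n=P_{KOSY^n}$, $Q_n=P_{KO}P_{SY^n|O}$ and $\tilde Q_n=P_{KO}\tilde q$.

So for these $n$ both A and C are available to a bounded Oscar, and (\ref{eq:AC}) gives $E_c\le E^+$. If $C_s=0$, then $D_A\le1$, and Attack A succeeds with probability at least $1/100$ for infinitely many $n$.
\end{IEEEproof}

\begin{corollary}\label{co:tri}
Let $W_1,W_2$ have rational entries. Exactly one of the following cases occurs.
\begin{itemize}
\item[1.] $C_s>0$. Then some efficient MAC is secure against an unbounded Oscar.
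\item[2.] $C_s=0$ and $W_1$ is not a degraded version of $W_2$. Then no MAC with a key of polynomial length is secure against an unbounded Oscar. An efficient MAC secure against a bounded Oscar exists if and only if one-way functions exist.
\item[3.] $W_1$ is a degraded version of $W_2$. Then no MAC is secure, even against a bounded Oscar.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The condition of case 3 implies $C_s=0$, so the cases are disjoint. Case 1 follows from Theorem \ref{th:main}. In case 2 we have $D_A\le1$, so Attack A succeeds with constant probability. Since $\Delta>0$, the equivalence follows from items 2 and 3 of Theorem \ref{th:comp}. In case 3 we have $D_C=0$.
\end{IEEEproof}

\subsection{Comparison with schemes that decode the tag}

The natural scheme sends a tag with a wiretap code. Bob decodes the tag and then checks it with his key. This is the approach of \cite{LEP,CZ}, and it is the baseline in \cite{CJQ}. More generally, call a complete MAC \emph{tag-decoding} if there is a map $\tau$, not depending on $K$, with two properties. First, $G(K,S,y^n)$ depends on $y^n$ only through $\tau(S,y^n)$. Second, $\Pr[\tau(S,Y^n)\ne T]=2^{-\Omega(n)}$ for some function $T$ of Alice's key, message and coins.

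Such a scheme fails whenever Oscar's noise happens to be mild enough for him to decode $T$. This can be much more likely than his being able to imitate $W_1$.

\begin{lemma}\label{le:tag}
Let $\tilde W:\mathcal X\to\mathcal Z$ be less noisy than $W_1$. Against an unbounded Oscar, a tag-decoding MAC with any key length achieves no exponent above $\max_xD(\tilde W(\cdot|x)\|W_2(\cdot|x))$.
\end{lemma}
\begin{IEEEproof}
Replace $T$ by a fixed symbol when it is outside the range of $\tau(S,\cdot)$. Given $S$, it then takes at most $|\mathcal Y|^n+1$ values. Suppose first that Oscar receives the output $\tilde Z^n$ of $\tilde W$. Lemma \ref{le:CK} and Fano's inequality give $H(T|S\tilde Z^n)\le H(T|SY^n)=o(1)$. So his most likely guess $\hat T$ is correct with probability $1-o(1)$. He injects $S$ and any $y^n$ with $\tau(S,y^n)=\hat T$, and Bob accepts with probability $1-o(1)$.

Now run the same attack on $Z^n$. The divergence of the law of $(K,S,X^n,\tilde Z^n)$ from that of $(K,S,X^n,Z^n)$ is at most $n\max_xD(\tilde W(\cdot|x)\|W_2(\cdot|x))$. Lemma \ref{le:change} finishes the proof.
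\end{IEEEproof}

\begin{theorem}\label{th:sep}
For each $\theta\in(0,1/8]$ there is a wiretap channel with six inputs such that $E_u\ge0.4\theta$, while no tag-decoding MAC achieves an exponent above $4\theta^2$ against an unbounded Oscar.
\end{theorem}
\begin{IEEEproof}
The channel is a product of two components. In the first, Bob has $\mathrm{BEC}(1/2-\theta)$ and Oscar has $\mathrm{BEC}(1/2)$. The second has inputs $0,1,*$. The idle symbol $*$ reaches both of them unchanged. On $\{0,1\}$, Bob has $\mathrm{BSC}(1/4)$ and Oscar has $\mathrm{BEC}(3/4)$.

It is known that $\mathrm{BEC}(\epsilon)$ is less noisy than $\mathrm{BSC}(p)$ exactly when $\epsilon\le4p(1-p)$ \cite{Nair}. Both receivers see whether the input is idle. Conditioning on this shows that Oscar is less noisy than Bob in the second component. Let $\tilde W$ be $W_2$ with $\mathrm{BEC}(1/2)$ replaced by $\mathrm{BEC}(1/2-\theta)$. By Lemma \ref{le:CK}, it is less noisy than $W_1$. Lemma \ref{le:tag} gives the bound $1-h(1/2-\theta)\le4\theta^2$.

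For the lower bound, use independent inputs. The first is uniform. The second is idle with probability $1-8\theta$ and is otherwise a uniform bit. Then
\[
\varphi(P)=\theta-8\theta\big(h(1/4)-3/4\big)>0.5\theta.
\]
In the second component put $s(*,y)=1$ for all $y$. For a bit $x$, put $s(x,x)=6/5$ and $s(x,y)=2/3$ for $y\ne x$. Then
\[
\Lambda(s)=1-8\theta+8\theta\Big(\frac14\cdot\frac65+\frac34\cdot\frac{14}{15}\Big)=1,\qquad
\Ex\log s=8\theta\Big(\frac34\log\frac65+\frac14\log\frac23\Big)>0.4\theta.
\]
Lemma \ref{le:def} gives $\Delta(P)>0.4\theta$, and Theorem \ref{th:main} gives $E_u\ge0.4\theta$.
\end{IEEEproof}

The example also shows that $E_u$ is not additive. The first component alone has $E_u\le\Delta\le4\theta^2$, and the second has $E_u=0$. So a channel that is useless by itself can multiply the exponent of another channel by an arbitrarily large factor.

\subsection{Binary channels}

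In the first two examples, $\varphi(P)$ and $\Delta(P)$ are concave and symmetric, so the uniform input is optimal. By convexity we may also take $R$ to be symmetric.

Let $W_1=\mathrm{BSC}(p)$ and $W_2=\mathrm{BSC}(p')$ with $p<p'\le1/2$. The best $R$ is the identity, so $E_u=E_c=d(p\|p')$. In comparison, $C_s=h(p')-h(p)$, and the tag rate of \cite{CJQ} is $h(p')$.

Let $W_1=\mathrm{BEC}(\epsilon)$ and $W_2=\mathrm{BSC}(p)$ with $p\le1/2$ and $\epsilon\le4p(1-p)$. The best $R$ erases with probability $\epsilon$ and otherwise copies its input. Hence
\[
\Delta=(1-\epsilon)\log\frac1{1-p},\qquad E_u=\min\{h(p)-\epsilon,\ \Delta\}.
\]
Either term can be the smaller one. For $p=1/4$ and $\epsilon=3/4$, we get $E_u\approx0.061$ and $\Delta\approx0.104$. An efficient MAC with an exponent between these values requires one-way functions.

Finally, let $W_1=\mathrm{BSC}(p)$ and $W_2=\mathrm{BEC}(\epsilon)$ with rational parameters and $0<p<1/2$. By \cite{Nair}, the three cases of Corollary \ref{co:tri} are $\epsilon>4p(1-p)$, \ $2p<\epsilon\le4p(1-p)$, and $\epsilon\le2p$. The condition of \cite{CJQ} holds only for $\epsilon>h(p)$.

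\section{Conclusion}

Two quantities govern stateless replay-proof authentication. The information advantage $\varphi$ limits the protection that a reused key can give. The deficiency limits how well a relay can be detected. The first limit can be removed by computational assumptions, while the second cannot. Against an unbounded attacker, the optimal exponent is approached in polynomial time on every channel, and it has a single-letter form when the main channel is less noisy. We do not know whether (\ref{eq:multi}) has a single-letter form in general.

\appendix

This Appendix proves Theorem \ref{th:code}. Throughout, $\varphi=\varphi(U;Y,Z)=H(U|Z)-H(U|Y)>0$. Letters of $\mathcal U$ are written as bit strings of a fixed length, so that binary matrices act on sequences over $\mathcal U$. An expression such as $P(U^n|Z^n)$ denotes a conditional probability evaluated at the random outcome.

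\subsection{A useful lemma}

We need an efficient Slepian--Wolf code whose syndrome has almost full entropy for Oscar. We get it by concatenation. The outer code comes from the following consequence of \cite{Jus}. For every $\epsilon'>0$ there is $\zeta>0$ such that, for all large $N$, one can construct in polynomial time a binary linear code of length $N$ and redundancy at most $\epsilon'N$, with a polynomial-time decoder that corrects $\zeta N$ errors. Arbitrary lengths are obtained by shortening.

\begin{lemma}\label{le:SW}
Let $0<\epsilon<\varphi$. There is an integer $n_0$ such that, for all large multiples $n$ of $n_0$, there are polynomial-time maps $\syn:\mathcal U^n\to\{0,1\}^r$ and $\dec:\{0,1\}^r\times\mathcal Y^n\to\mathcal U^n$, with $r\le n(H(U|Y)+3\epsilon)$, having the following properties. For i.i.d.\ triples, except with probability $2^{-\Omega(n)}$,
\begin{itemize}
\item[1.] $\dec(\syn(U^n),Y^n)=U^n$;
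\item[2.] $P(U^n|Z^n)\le2^{-n(H(U|Z)-\epsilon)}$;
\item[3.] $P(\syn(U^n)|Z^n)\le2^{-n(H(U|Y)-\epsilon)}$;
\item[4.] $P(U^n|Z^n,\syn(U^n))\le2^{-n(\varphi-5\epsilon)}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Fix an outer code for the binary form of $U^n$ that has redundancy at most $\epsilon n$ and corrects a fraction $\zeta$ of errors. Let $r_0=\lceil n_0(H(U|Y)+\epsilon)\rceil$, and let $\psi:\mathcal U^{n_0}\to\{0,1\}^{r_0}$ be a random function. By random binning \cite{SW}, the expected error probability of decoding $U^{n_0}$ from $\psi(U^{n_0})$ and $Y^{n_0}$ tends to $0$ as $n_0\to\infty$.

For fixed sequences $u$ and $z$, the expected conditional probability of the bin of $u$ given $z$ is at most $2^{-r_0}+P(u|z)$. Jensen's inequality and the law of large numbers give
\[
\Ex_\psi H(\psi(U^{n_0})|Z^{n_0})\ge\Ex\big[-\log\big(2^{-r_0}+P(U^{n_0}|Z^{n_0})\big)\big]\ge r_0-o(n_0),
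\]
because $H(U|Y)+\epsilon<H(U|Z)$. The entropy never exceeds $r_0$. By Markov's inequality we can therefore fix $n_0\ge1/\epsilon$ and $\psi$ with decoding error at most $\zeta/2$ and $H(\psi(U^{n_0})|Z^{n_0})\ge n_0H(U|Y)$.

Let $\syn(u^n)$ consist of the values of $\psi$ on the $n/n_0$ blocks, followed by the outer syndrome. Its length is as claimed. The decoder decodes each block and then corrects the result with the outer syndrome. By Hoeffding's inequality, at most a fraction $\zeta$ of the blocks is wrong, except with probability $2^{-\Omega(n)}$. This proves item 1.

Item 2 is Hoeffding's inequality. So is item 3, because $P(\syn(U^n)|Z^n)$ is at most the product of the conditional probabilities of the block values. Finally, $P(\syn(U^n)|Z^n)\ge2^{-r-\epsilon n}$ except with probability $2^{-\epsilon n}$. Dividing the bound of item 2 by this one gives item 4.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:code}}

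\noindent{\bf Proof idea.} Alice sends a random word $U_1$ over the channel. She also sends its syndrome and a hash value, both under a pad from the key. Bob recovers $U_1$ and scores his observation against it. When the pad is uniform, Oscar learns nothing from the padded string, however mild his noise is. So he must either pass the score test for the true word or guess a hash value. This gives soundness.

To hide the key, the string under the pad must be almost uniform given Oscar's observation. The syndrome falls short of this by $O(\epsilon n)$ bits. We fill the gap with a hash of a short second word $U_2$, as in the encryption of high-entropy messages \cite{DS}.

\vspace{0.05in}\noindent{\bf Proof.}\quad\underline{\em Part I (the code).}\quad
By Lemma \ref{le:def}(1), some score has $\Ex\log s-\log\Lambda(s)>E$. This expression and $\varphi$ are continuous in $(P_{UX},s)$. After scaling and a small perturbation, we may assume that $P_{UX}$ is dyadic, $s$ is rational, $\Lambda(s)\le1$ and $\min\{\varphi,\Ex\log s\}>E$. Choose positive rationals $E_1,\theta,\epsilon$, in this order, such that
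\begin{equation}\label{eq:par}
E<E_1<\min\{\varphi,\Ex\log s\},\qquad(1-\theta)E_1>E,\qquad\theta(\varphi-5\epsilon)>4\epsilon.
\end{equation}
Let $n_1$ and $n_2$ be $(1-\theta)n$ and $\theta n$, rounded down to multiples of $n_0$. Leftover channel uses carry a fixed symbol and are ignored. From now on, subscripts $1$ and $2$ denote the two segments, of lengths $n_1$ and $n_2$. Let $r$ be the syndrome length for the first segment, and let $e=\lceil n_1E_1\rceil$.

The key is $\kappa=(A,B,p)$. Here $A$ and $B$ are independent random Toeplitz matrices with $e$ and $r+e$ rows, and $p$ is a uniform pad of $r+e$ bits. This takes $O(n)$ bits. The encoder draws the pairs $(U,X)$ i.i.d., transmits the $X$'s, and outputs $C=(C_0,T)$, where
\[
C_0=\syn(U_2),\qquad T=J\oplus p,\qquad J=\big(\syn(U_1),AU_1\big)\oplus BU_2 .
\]
On input $(C_0',T')$ and $(y_1,y_2)$, the verifier computes
\[
\hat U_2=\dec(C_0',y_2),\qquad(\sigma,\chi)=T'\oplus p\oplus B\hat U_2,\qquad\hat U_1=\dec(\sigma,y_1),
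\]
where $\sigma$ has $r$ bits and $\chi$ has $e$ bits. It accepts if and only if
\[
\syn(\hat U_2)=C_0',\qquad\big(\syn(\hat U_1),A\hat U_1\big)=(\sigma,\chi),\qquad\prod_{i=1}^{n_1}s(\hat U_{1i},y_{1i})\ge2^e .
\]
Both algorithms run in polynomial time. By Lemma \ref{le:SW}(1) and Hoeffding's inequality,
\begin{equation}\label{eq:compl}
\Pr[b=0]=2^{-\Omega(n)}.
\end{equation}

\noindent\underline{\em Part II (soundness).}\quad
Because $p$ is uniform, $T$ is uniform and independent of $A$, $B$ and all source and channel variables. Hence $A$, $B$ and the tuple $(C,U_1,U_2,Y^n,Z^n)$ are mutually independent. Fix Oscar's coins. Let the verifier receive $(C_0',T')$ together with either $\hat Y^n$ or $Y^n$. Substituting $p=T\oplus J$ gives
\[
(\sigma,\chi)=\big(\syn(U_1),AU_1\big)\oplus\Theta,\qquad\Theta=T\oplus T'\oplus B(U_2\oplus\hat U_2).
\]
The word $\hat U_2$ is determined by the tuple above. The strings $\Theta$, $\sigma$ and $\hat U_1$ are determined by that tuple and $B$. In particular they do not depend on $A$.

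If $\hat U_1\ne U_1$, acceptance requires that $A(U_1\oplus\hat U_1)$ equal the last $e$ bits of $\Theta$. So acceptance with $\hat U_1\ne U_1$ has probability at most $2^{-e}$. It remains to bound acceptance with $\hat U_1=U_1$.

In case (a) of Definition \ref{de:code}, this requires $\prod_is(U_{1i},\hat Y_{1i})\ge2^e$. The pair $(C,Z_2)$ is independent of $(U_1,Z_1)$. So Lemma \ref{le:def}(3) bounds the probability by $2^{-e}$.

In case (b), it requires $\Theta=0$. If also $\hat U_2=U_2$, then $T'=T$ and $C_0'=\syn(U_2)=C_0$, which contradicts $C'\ne C$. So $\hat U_2\ne U_2$ and $B(U_2\oplus\hat U_2)=T\oplus T'$. This has probability at most $2^{-r-e}$.

The code is thus $2^{1-e}$-sound. By (\ref{eq:par}), $2^{1-e}\le2^{-nE}$ for large $n$.

\vspace{0.05in}\noindent\underline{\em Part III (hiding).}\quad
Let $\Xi=(C_0,Z^n)$. Under $Q$, let $\Xi$ have its true law, let $T$ be uniform and independent of $\Xi$, and let $b=1$. Adding $p$ preserves the uniform distribution. By (\ref{eq:compl}), it suffices to show that the distance between the law of $J$ given $(A,B,\Xi)$ and the uniform law has mean $2^{-\Omega(n)}$.

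Fix $\Xi=\xi$. Then $U_1$ and $U_2$ are independent, and $U_1$ has law $P(\cdot|z_1)$. Call $u=(u_1,u_2)$ \emph{regular} if $u_1$ satisfies items 2 and 3 of Lemma \ref{le:SW} and $u_2$ satisfies item 4. Let $\rho$ be the probability of being regular given $\xi$. Then $\Ex[1-\rho]=2^{-\Omega(n)}$. For fixed $A$ and $B$, let $\mu(j)$ be the probability given $\xi$ that $(U_1,U_2)$ is regular and $J=j$.

For any $u$ and $u'$, the hashing property of $A$ and $B$ gives
\[
\Pr_{A,B}[J(u)=J(u')]-2^{-r-e}\le\mathbf 1[u_2=u_2']\Big(\mathbf 1[u_1=u_1']+2^{-e}\,\mathbf 1[\syn(u_1)=\syn(u_1')]\Big).
\]
Multiply by $P(u|\xi)P(u'|\xi)$ and sum over regular $u$ and $u'$. The left side becomes $\Ex_{A,B}\sum_j(\mu(j)-\rho2^{-r-e})^2$. On the right, extend the sum to all $u'$ and use the regularity of $u$. We obtain
\[
\Ex_{A,B}\sum_j\big(\mu(j)-\rho2^{-r-e}\big)^2\le2^{-n_2(\varphi-5\epsilon)}\Big(2^{-n_1(H(U|Z)-\epsilon)}+2^{-e-n_1(H(U|Y)-\epsilon)}\Big).
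\]
We have $r\le n_1(H(U|Y)+3\epsilon)$, and $e\le n_1\varphi$ for large $n$. So $2^{r+e}$ times the right side is at most $2^{1+4\epsilon n_1-n_2(\varphi-5\epsilon)}$. By (\ref{eq:par}) this is $2^{-\Omega(n)}$, uniformly in $\xi$. The Cauchy--Schwarz inequality now gives
\[
\Ex_{A,B}\sum_j\big|\mu(j)-\rho2^{-r-e}\big|=2^{-\Omega(n)}.
\]
The irregular pairs add at most $1-\rho$ to the total variation distance. Averaging over $\xi$ shows that the code is $2^{-\Omega(n)}$-hiding. \hfill$\blacksquare$

\end{document}
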